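# Idle Directions: A Short Proof of the Decomposition of the Structured Central Mean Subspace

Claude

*Autonomous unpublished manuscript*

**Summary.** Liu, Chiaromonte, and Li (2017) showed that, in a regression with grouped predictors and finitely many subpopulations, the structured central mean subspace is the sum of the groupwise central mean subspaces of the subpopulations. Their development takes the existence of these spaces from earlier intersection theorems. We give a short proof of existence and decomposition together, for an integrable response and under their support condition, understood to mean that each subpopulation has a predictor density that is positive exactly on an open convex set. The proof shows that the directions in which a mean function does not change form a linear space, and reads every subspace of interest from its orthogonal complement. Its only analytic tool is Fubini's theorem, and the mean functions need not be continuous. The decomposition also holds for arbitrary predictor distributions whenever the groupwise subspaces exist.

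**Key words:** Central mean subspace; Groupwise dimension reduction; Partial dimension reduction; Structured data; Sufficient dimension reduction.

## 1. Introduction

A regression with many predictors often depends on only a few linear combinations of them, and *Sufficient Dimension Reduction* (SDR) is concerned with finding these combinations (Li, 1991; Cook, 1998). When interest lies in the mean of $Y\in\mathbb R$ given $X\in\mathbb R^p$, one looks for subspaces $\mathcal S$ with $\mathrm E(Y|X)=\mathrm E(Y|P_{\mathcal S}X)$, where $P_{\mathcal S}$ is the orthogonal projection on $\mathcal S$. If one such subspace is contained in all the others, it is called the *central mean subspace* $\mathcal S_{\mathrm E(Y|X)}$ (Cook and Li, 2002). It does not always exist.

Two extensions take known structure into account. *Partial SDR* deals with units from several subpopulations, and expresses its target as a sum of subspaces, one for each subpopulation (Chiaromonte et al., 2002; Li et al., 2003). *Groupwise SDR* requires the reduction to respect a partition of the predictors (Li et al., 2010; Guo et al., 2015). Liu, Chiaromonte, and Li (2017), henceforth LCL, joined the two. Their Theorem 1, on which their structured least squares method is built, recovers the joint target from groupwise reductions within subpopulations. This is the theorem we prove.

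LCL reach it in stages. They invoke the fact that, under a support condition, sufficient subspaces are closed under intersection (Cook, 1998; Yin et al., 2008). They use a lemma of Li et al. (2010) to see that intersections respect the predictor groups. Having defined their target as an intersection, they then identify it with a sum. The analytic difficulty lies in the first stage, because conditional means are defined only up to null sets. For predictors restricted to a ball, Portier and Delyon (2011, Lemma 2.1) handle this by smoothing the mean function, iterating two projections, and passing to limits.

We do not intersect sufficient subspaces at all. Instead, we show that the sum of two directions in which the mean does not change is another such direction. One chain of equivalences then lists *all* structured mean dimension reduction subspaces, and both existence and decomposition can be read from the list.

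The ingredients have precedents. Directions in which the response does not vary underlie contour regression (Li et al., 2005). For smooth means they are the directions orthogonal to all gradients, a fact behind the methods of Xia et al. (2002) and Li et al. (2010). Linking points of the support by a staircase is a familiar device in proofs of the intersection property (Cook, 1998; Yin et al., 2008). Our contribution is to build the staircase from two fixed *translations*. Translations preserve null sets, so the argument applies directly to a measurable mean function.

Section 2 states the results, Section 3 gives two examples, and Section 4 compares the argument with earlier ones. Section 5 contains all proofs; the complete proof of the theorem is Subsection 5.1.

## 2. Structured Reduction through Idle Directions

### 2.1. *The Structured Central Mean Subspace*

Let $\mathrm E|Y|<\infty$, and let $W$ take the values $1,\dots,c$, each with positive probability. We write $(X_w,Y_w)$ for a pair with the law of $(X,Y)$ given $W=w$. The predictor groups are given by mutually orthogonal subspaces $G=\{\mathcal S_1,\dots,\mathcal S_g\}$ with sum $\mathbb R^p$. A subspace *conforms* to $G$ if it has the form $\mathcal F=\mathcal F_1\oplus\cdots\oplus\mathcal F_g$ with $\mathcal F_i\subseteq\mathcal S_i$. Conditioning on $P_{\mathcal F}X$ is then the same as conditioning on $(P_{\mathcal F_1}X,\dots,P_{\mathcal F_g}X)$. Equalities between random variables are almost sure.

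**Definition 1** (LCL; Li et al., 2010). *The* structured central mean subspace $\mathcal S^{(G,W)}_{\mathrm E(Y|X)}$ *is the smallest conforming $\mathcal F$ such that*

$$\mathrm E(Y|X,W)=\mathrm E(Y|P_{\mathcal F}X,W).\tag{1}$$

*The* groupwise central mean subspace $\mathcal S^{(G)}_{\mathrm E(Y_w|X_w)}=\bigoplus_{i=1}^g\mathcal F_{wi}$ *of subpopulation $w$ is the smallest conforming $\mathcal F$ such that*

$$\mathrm E(Y_w|X_w)=\mathrm E(Y_w|P_{\mathcal F}X_w).\tag{2}$$

Here "smallest" means contained in every other conforming solution. A smallest solution therefore equals the intersection of all conforming solutions, which is how LCL define $\mathcal S^{(G,W)}_{\mathrm E(Y|X)}$. Their hypothesis is that every $X_w$ has open and convex support. As in Cook (1998), support refers to a density:

**C.1 (support)** For every $w$, $X_w$ has a Lebesgue density $f_w$ for which $\Omega_w=\{x:f_w(x)>0\}$ is open and convex.

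**Theorem 1.** *Under C.1, all the subspaces in Definition 1 exist, and*

$$\mathcal S^{(G,W)}_{\mathrm E(Y|X)}=\sum_{w=1}^c\mathcal S^{(G)}_{\mathrm E(Y_w|X_w)}=\sum_{w=1}^c\bigoplus_{i=1}^g\mathcal F_{wi}=\bigoplus_{i=1}^g\sum_{w=1}^c\mathcal F_{wi}.\tag{3}$$

This is Theorem 1 of LCL together with the existence statements it relies on. We write $\sum$ for sums of subspaces that may overlap, where LCL write $\oplus$ for these as well.

Nothing is lost by reading C.1 in terms of densities. If support is taken in the topological sense, the spaces in (3) may fail to exist (Example 2). Moreover, the next statement covers every situation in which the $\mathcal F_{wi}$ are defined.

**Proposition 1.** *Let the distributions of the $X_w$ be arbitrary. If $\mathcal S^{(G)}_{\mathrm E(Y_w|X_w)}$ exists for every $w$, then $\mathcal S^{(G,W)}_{\mathrm E(Y|X)}$ exists and (3) holds.*

### 2.2. *Proposed Approach*

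Assume C.1, and fix Borel functions $m_w:\mathbb R^p\to\mathbb R$ with $m_w(X_w)=\mathrm E(Y_w|X_w)$. The terms "null" and "almost every" refer to Lebesgue measure.

**Definition 2.** *A vector $v\in\mathbb R^p$ is* idle *in subpopulation $w$ if, for each $t\in\mathbb R$,*

$$m_w(x+tv)=m_w(x)\quad\text{for almost every $x$ such that } x,\ x+tv\in\Omega_w.\tag{4}$$

*The set of idle vectors is denoted by $\mathcal N_w$.*

The exceptional set in (4) may depend on $t$ and $v$. We need two facts about $\mathcal N_w$.

**Lemma 1.** *Under C.1, a subspace $\mathcal F\subseteq\mathbb R^p$ satisfies (2) if and only if $\mathcal F^\perp\subseteq\mathcal N_w$.*

**Lemma 2.** *Under C.1, $\mathcal N_w$ is a linear subspace.*

The first uses only the existence of a density. The second is the one place where openness and convexity enter. Together they say that the solutions of (2) are exactly the subspaces containing $\mathcal N_w^\perp$, so that $\mathcal S_{\mathrm E(Y_w|X_w)}=\mathcal N_w^\perp$. The proof of Theorem 1 then identifies the components in (3) as

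$$\mathcal F_{wi}=P_{\mathcal S_i}\mathcal N_w^\perp.\tag{5}$$

### 2.3. *Envelopes and Conditional Distributions*

The *direct-sum envelope* $\mathcal E^\oplus(\mathcal S|G)$ of Guo et al. (2015) is the smallest conforming subspace that contains $\mathcal S$. The next statement includes Theorem 2 of LCL, which is the case $\mathcal S=\mathrm{span}(v)$.

**Corollary 1.** *For every subspace $\mathcal S$, we have $\mathcal E^\oplus(\mathcal S|G)=\bigoplus_{i=1}^gP_{\mathcal S_i}\mathcal S$. Under C.1, $\mathcal S^{(G,W)}_{\mathrm E(Y|X)}$ is the envelope of $\sum_{w=1}^c\mathcal S_{\mathrm E(Y_w|X_w)}$.*

LCL also give an analog of Theorem 1 for the whole conditional distribution, and this follows from the same argument. Define $\mathcal S^{(G,W)}_{Y|X}$ and $\mathcal S^{(G)}_{Y_w|X_w}$ as in Definition 1, replacing (1) by $Y\perp\!\!\!\perp X\,|\,(P_{\mathcal F}X,W)$ and (2) by $Y_w\perp\!\!\!\perp X_w\,|\,P_{\mathcal F}X_w$.

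**Corollary 2.** *Under C.1, whether or not $Y$ is integrable, these subspaces exist and $\mathcal S^{(G,W)}_{Y|X}=\sum_{w=1}^c\mathcal S^{(G)}_{Y_w|X_w}$.*

## 3. Examples

*Example 1 (discontinuous means).* Take $p=4$, $\mathcal S_1=\mathrm{span}(e_1,e_2)$ and $\mathcal S_2=\mathrm{span}(e_3,e_4)$, where the $e_j$ are the coordinate vectors. Consider two subpopulations with standard normal predictors and means $m_w(x)=1\{\beta_w^Tx>0\}$, where $\beta_1=(1,1,1,0)^T$ and $\beta_2=(1,1,0,-1)^T$.

A translation orthogonal to $\beta_w$ leaves $m_w$ unchanged, and any other translation changes it on a slab of positive measure. Thus $\mathcal N_w^\perp=\mathrm{span}(\beta_w)$. By (5),

$$\mathcal F_{11}=\mathcal F_{21}=\mathrm{span}(e_1+e_2),\qquad \mathcal F_{12}=\mathrm{span}(e_3),\qquad \mathcal F_{22}=\mathrm{span}(e_4),$$

and so $\mathcal S^{(G,W)}_{\mathrm E(Y|X)}=\mathrm{span}(e_1+e_2,e_3,e_4)$. Pointwise gradients would not detect this space, since they vanish almost everywhere.

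*Example 2 (the support condition).* Take $p=2$ and $c=1$, and let $G$ consist of the two coordinate axes. Let $A\subseteq\mathbb R$ be a Borel set such that neither $A$ nor its complement is null. Let $X=(U,V)^T$ be a standard normal vector conditioned on $1_A(U)=1_A(V)$, and let $Y$ be this common value. Each axis satisfies (1), but $\{0\}$ does not, because $Y$ is a nonconstant function of $X$. Hence there is no smallest solution.

One can choose $A$ so that both it and its complement meet every open interval in positive measure (see, e.g., Rudin, 1983). The topological support of $X$ is then $\mathbb R^2$, which is open and convex. So C.1 cannot be read topologically, even when a density exists.

With $A=(0,\infty)$ we obtain the familiar example supported on two opposite quadrants. It shows that convexity cannot simply be dropped. It also shows that a support with null boundary, the hypothesis of Theorem 2.2 in the preprint of Portier and Delyon (2011), is not enough to pass from balls to the whole support.

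## 4. Discussion

We obtained the existence and decomposition of the structured central mean subspace from one application of Fubini's theorem, one finite staircase, and one chain of equivalences. The following steps of the earlier route are no longer needed:

- the intersection theorem for two sufficient subspaces;
- its extension to arbitrary families of subspaces;
- the lemma on intersections of conforming subspaces;
- a separate identification of the resulting intersection with a sum.

Compared with the argument of Portier and Delyon (2011), ours needs no smoothing, no limit of alternating projections and no extraction of subsequences. It also treats the whole convex support at once.

If existence is granted, the decomposition is elementary. Our proof of Proposition 1 is the reasoning used for ungrouped predictors by Chiaromonte et al. (2002) and Li et al. (2003), and we claim no novelty for it. The gain is that existence no longer has to be imported: it has a short proof, which yields the decomposition and formula (5) in the same step. We did not have access to the online Supplement of LCL, so our comparison with their proof rests on the dependencies stated in their article.

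All our results concern the population level. They use neither the linearity nor the coverage condition of LCL, and we do not address the consistency of their dimension estimators.

## 5. Supplementary Materials

### 5.1. *Proofs of Lemmas 1 and 2 and Theorem 1*

In the two lemmas we drop the subscript $w$.

*Proof of Lemma 1.* Suppose (2) holds. Since $f>0$ on $\Omega$, there are a function $h$ and a null set $Z$ such that $m(x)=h(P_{\mathcal F}x)$ for all $x\in\Omega\setminus Z$. For $v\in\mathcal F^\perp$ we have $P_{\mathcal F}(x+tv)=P_{\mathcal F}x$, so (4) holds with exceptional set $Z\cup(Z-tv)$.

Conversely, suppose $\mathcal F^\perp\subseteq\mathcal N$. For each $v\in\mathcal F^\perp$, the equality

$$m(x+v)f(x+v)=m(x)f(x+v)$$

holds for almost every $x\in\Omega$. By Fubini's theorem, for almost every $x\in\Omega$ it holds for almost every $v\in\mathcal F^\perp$. The conditional density formula now gives

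$$\mathrm E(Y|P_{\mathcal F}X)=\mathrm E\{m(X)|P_{\mathcal F}X\}=\frac{\int_{\mathcal F^\perp}m(X+v)f(X+v)\,dv}{\int_{\mathcal F^\perp}f(X+v)\,dv}=m(X).$$

Here $dv$ is Lebesgue measure on $\mathcal F^\perp$ (unit mass if $\mathcal F^\perp=\{0\}$). The denominator is the density of $P_{\mathcal F}X$ evaluated at $P_{\mathcal F}X$, so it is almost surely positive and finite. ∎

*Proof of Lemma 2.* By definition, $\mathcal N$ contains $0$ and is closed under scalar multiplication. It therefore suffices to take $u,v\in\mathcal N$ and verify (4) for $u+v$ with $t=1$.

For $n\ge1$, go from $0$ to $u+v$ in $2n$ steps, alternately equal to $u/n$ and $v/n$. Call the successive points $a_{n,0},\dots,a_{n,2n}$. Each step is idle and translates of null sets are null. Hence, for every $x$ outside a null set $Z_{n,j}$,

$$m(x+a_{n,j})=m(x+a_{n,j-1})\quad\text{if both arguments lie in }\Omega.\tag{6}$$

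Take $x$ outside the null set $\bigcup_{n,j}Z_{n,j}$, with $x$ and $x+u+v$ in $\Omega$. By convexity, the segment joining these two points is a compact subset of the open set $\Omega$. Every point $x+a_{n,j}$ is within $\|u\|/n$ of this segment, so for large $n$ all of them lie in $\Omega$. Applying (6) for $j=1,\dots,2n$ gives $m(x+u+v)=m(x)$. ∎

*Proof of Theorem 1.* Let $\mathcal F=\bigoplus_i\mathcal F_i$ conform to $G$. Because the $\mathcal S_i$ are orthogonal and span $\mathbb R^p$,

$$z\in\mathcal F\iff P_{\mathcal S_i}z\in\mathcal F_i\ \text{ for all }i.\tag{7}$$

Consequently,

$$\begin{aligned}
\mathcal F\text{ satisfies (1)}&\iff\mathcal F\text{ satisfies (2) for all }w\\
&\iff\mathcal N_w^\perp\subseteq\mathcal F\ \text{ for all }w\\
&\iff P_{\mathcal S_i}\mathcal N_w^\perp\subseteq\mathcal F_i\ \text{ for all $w$ and $i$.}
\end{aligned}\tag{8}$$

The first equivalence restricts (1) to each event $\{W=w\}$. The second takes orthogonal complements in Lemma 1, which is reversible by Lemma 2. The third is (7).

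Thus (1) has a smallest conforming solution, whose $i$th component is $\sum_wP_{\mathcal S_i}\mathcal N_w^\perp$. The last two equivalences hold for each $w$ separately, so (2) also has a smallest conforming solution, whose $i$th component is $\mathcal F_{wi}=P_{\mathcal S_i}\mathcal N_w^\perp$. Therefore $\mathcal S^{(G,W)}_{\mathrm E(Y|X)}=\bigoplus_i\sum_w\mathcal F_{wi}$, and reordering the sum gives (3). ∎

### 5.2. *Proofs of the Remaining Statements*

*Proof of Proposition 1.* A conforming $\mathcal F$ that satisfies (2) contains $\mathcal S^{(G)}_{\mathrm E(Y_w|X_w)}$, by minimality. Conversely, if $\mathcal F$ contains this space, then $\mathrm E(Y_w|X_w)$ is a function of $P_{\mathcal F}X_w$, and (2) follows from the tower property. The first equivalence in (8) needs no assumption on $X$. Hence a conforming $\mathcal F$ satisfies (1) exactly when it contains $\sum_w\mathcal S^{(G)}_{\mathrm E(Y_w|X_w)}=\bigoplus_i\sum_w\mathcal F_{wi}$, which itself conforms. ∎

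*Proof of Corollary 1.* By (7), a conforming $\mathcal F$ contains $\mathcal S$ exactly when $P_{\mathcal S_i}\mathcal S\subseteq\mathcal F_i$ for all $i$. This proves the first claim. For the second, take $\mathcal S=\sum_w\mathcal N_w^\perp$ and use (3) and (5). ∎

*Proof of Corollary 2.* Half-lines determine a distribution on $\mathbb R$. So $Y\perp\!\!\!\perp X\,|\,(P_{\mathcal F}X,W)$ holds exactly when (1) holds for each of the responses $1\{Y\le y\}$, $y\in\mathbb R$. (For this use of transformed responses, see Yin and Li, 2011.) Let $\mathcal N_{w,y}$ be the corresponding spaces of idle vectors. By (8), the condition on a conforming $\mathcal F$ is that $P_{\mathcal S_i}\mathcal N_{w,y}^\perp\subseteq\mathcal F_i$ for all $w$, $i$ and $y$. The smallest solution has as its $i$th component the span of these spaces over $w$ and $y$. Within subpopulation $w$, the same reasoning gives the span over $y$ alone. Summing over $w$ completes the proof. ∎
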